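\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\Tmix}{\tau_{\mathrm{mix}}}
\newcommand{\piML}{\pi_{\mathrm{ML}}}
\newcommand{\cut}{\mathrm{cut}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\title{Torpid Mixing of Phylogenetic Markov Chains\\ on Data from a Star Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies Markov chains for phylogenetic reconstruction when the data
come from a star tree, that is, from $n$ species that diverged at the same time.
\v{S}tefankovi\v{c} and Vigoda proved that the heat bath chain based on subtree
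pruning-and-regrafting (SPR) mixes rapidly, given enough data from a binary tree
whose edges are very short and of comparable length. We show that their lower
bound on the internal edge lengths cannot be dropped. Our results are for
symmetric models (such as Jukes--Cantor), a star with equal edge lengths, and the
worst starting tree. They hold with high probability over the data.

First we weight trees by maximum likelihood, and take the edges short enough and
then the number $N$ of characters large enough. The heat bath SPR chain then has
mixing time between $2^{2n/5}$ and $(\ln n)^{2n}$. The lower bound holds for every
chain that makes one tree bisection-and-reconnection (TBR) move per step. Second,
we consider the posterior under uniform topology and exponential branch length
priors, for any fixed edge length and $n^{13}\le N\le\exp(n^{\gamma})$, where
$\gamma>0$ is a constant. Every chain that makes at most $\gamma\ln N$ TBR moves
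per step then needs $N^{\gamma\ln n}$ steps, which is superpolynomial in the size
of the data. In both cases the fitted model is correct and all topologies have
the same maximum expected log-likelihood. The bottlenecks are created by sampling
noise.
\end{abstract}

\section{Introduction}

We prove lower bounds on the convergence time of Markov Chain Monte Carlo (MCMC)
methods for phylogeny, for data generated by a single unresolved tree. The
evolutionary model is defined in Section~\ref{sec:model} and the Markov chains in
Section~\ref{sec:chains}. Section~\ref{sec:results} reviews earlier work and
states our results.

A \emph{tree} on a set of taxa is an unrooted tree whose leaves are the taxa and
whose other vertices have degree three. By default the taxa are
$[n]=\{1,\dots,n\}$. Edges at leaves are \emph{terminal} and the others are
\emph{internal}. For a set $X$ of taxa, $T|X$ is the subtree of $T$ spanned by
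$X$, with vertices of degree two suppressed.

A \emph{split} is a partition of $[n]$ into two nonempty parts, and we name it by
either part. Every edge of a tree induces a split. Let $\Sigma(T)$ be the set of
splits induced by the internal edges of $T$, and let
\[
\cS_A=\{T: A\in\Sigma(T)\}.
\]
Two splits are \emph{compatible} if some part of one is disjoint from some part
of the other. The splits of a tree are pairwise compatible.

\subsection{Evolutionary Model and Tree Weights}
\label{sec:model}

We use the symmetric model on $\Omega=\mathbb{Z}_q$, where $q\ge2$ is fixed. This
is the Cavender--Farris--Neyman model for $q=2$ and the Jukes--Cantor model for
$q=4$. Let $\theta=(T,\vt)$ be a tree with branch lengths $\vt=(t_e)$, and root it
at any vertex. The root receives a uniformly random state. Independently, each
edge $e$ is \emph{hit} with probability $1-e^{-t_e}$. The \emph{increment} of an
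edge is a uniform element of $\Omega$ if the edge is hit, and $0$ otherwise. We
write $m_t$ for the law of the increment of an edge of length $t$. The state
$\sigma_u$ of a vertex $u$ is the state of the root plus the increments on the
path to $u$.

The states of the leaves form a \emph{character}. Its law $\mu_\theta$ does not
depend on the root. The data $\D=(x^1,\dots,x^N)$ are $N$ independent characters,
and $\mu_\theta(\D)=\prod_j\mu_\theta(x^j)$.

We use two standard facts. First, if $d(a,b)$ is the length of the path between
vertices $a$ and $b$, then
\begin{equation}\label{eq:agree}
\Pr(\sigma_a=\sigma_b)=p(d(a,b)),\qquad\text{where } p(d)=\frac1q+\frac{q-1}{q}\,e^{-d}.
\end{equation}
Every branch length is a sum of at most four terms $\pm\frac12d(a,b)$ in which
$a$ and $b$ are leaves. Second, write $|\vt|=\sum_et_e$. If $t'_e\ge t_e$ for all
$e$, then
\begin{equation}\label{eq:lengthen}
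\mu_{T,\vt'}(x)\ge e^{|\vt|-|\vt'|}\mu_{T,\vt}(x),
\end{equation}
because the added lengths escape being hit with probability $e^{|\vt|-|\vt'|}$.

Our generating distribution $\mu^*$ is that of the \emph{star tree}, in which all
$n$ leaves are joined to one center by edges of length $\eps>0$. Equivalently,
$\mu^*=\mu_{T,\vt^*}$ for any tree $T$, where $\vt^*$ is $\eps$ on terminal edges
and $0$ on internal edges.

We consider two target distributions on trees. The first weights a tree by its
maximum likelihood:
\[
\piML(T)\propto\sup_{\vt}\mu_{T,\vt}(\D).
\]
The second is the posterior for a uniform prior on trees and independent
exponential priors of rate $\lambda>0$ on the branch lengths:
\[
\pi(T)\propto w(T)=\int\mu_{T,\vt}(\D)\,e^{-\lambda|\vt|}\,d\vt .
\]

\subsection{Local Markov Chains}
\label{sec:chains}

A \emph{TBR move} deletes an edge, suppresses vertices of degree two, and
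reconnects the two components by a new edge. Each end of the new edge subdivides
an edge of its component, unless that component is a single leaf. An \emph{SPR
move} is a TBR move in which one component is reattached at the point where it
was detached. Nearest neighbor interchanges (NNI) are special SPR moves.

A Markov chain on trees is \emph{$\ell$-local} if each of its transitions can be
realized by at most $\ell$ TBR moves. The transition probabilities may depend on
the data in any way, and the chain need not be reversible. We also call a chain
on pairs $(T,\vt)$ $\ell$-local if its changes of topology obey this restriction.

The \emph{Heat Bath SPR Markov Chain} of \cite{SV11} is $1$-local. It selects a
uniformly random edge. If the edge is terminal it prunes the leaf, and otherwise
it prunes one of the two sides, chosen by a fair coin. It then regrafts the pruned
subtree onto an edge of the remaining tree, with probability proportional to the
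weight of the resulting tree.\footnote{The weight is the maximum likelihood
itself, as in the proof of the main theorem of \cite{SV11}, rather than its
logarithm.}

The mixing time $\Tmix$ is the least number of steps after which the chain is
within variation distance $1/(2e)$ of stationarity from every initial state. Our
lower bounds use the usual bottleneck inequality \cite[Chapter~7]{LPW}. Consider
a chain with stationary distribution $\pi$, and a set $\cS$ of topologies with
$\pi(\cS)\le1/2$. Let $Q(\cS)$ be the probability that the stationary chain is in
$\cS$ at time $0$ and outside $\cS$ at time~$1$. Then
\begin{equation}\label{eq:bottleneck}
\Tmix\ge\frac{\pi(\cS)}{4\,Q(\cS)}.
\end{equation}
Indeed, if the chain starts from $\pi$ conditioned on $\cS$, then it leaves $\cS$
within $t$ steps with probability at most $tQ(\cS)/\pi(\cS)$, and at time $\Tmix$
it must be outside $\cS$ with probability at least $1/4$. This argument applies
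equally to chains on pairs $(T,\vt)$.

\subsection{Results on MCMC for Star Tree Data}
\label{sec:results}

Sampling trees uniformly is well understood. Diaconis and Holmes \cite{DH} gave a
rapidly mixing chain, and F\'eray and Teyssier \cite{FT} recently showed that
Aldous's chain, which moves one leaf at a time, mixes in order $n^2$ steps. Much
less is known when the trees are weighted by data. Mossel and Vigoda
\cite{MV1,MV2} and \v{S}tefankovi\v{c} and Vigoda \cite{SV07} gave examples on five
taxa where the mixing time is exponential in $N$. Their data come from a mixture
of two trees, so the fitted model is wrong.

For data from one tree, \v{S}tefankovi\v{c} and Vigoda \cite{SV11} proved a
positive result. Suppose that all branch lengths of a binary generating tree lie
in $(\alpha_{\min}\eps,\eps)$ for some $\alpha_{\min}>0$. If $\eps$ is small enough
and $N$ is then large enough, the Heat Bath SPR Markov Chain mixes in time
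polynomial in $n$. Their bound on the mixing time does not depend on
$\alpha_{\min}$. They also asked whether data from a single tree can make NNI, SPR
and TBR chains all slow.

Closely related species often have unresolved histories, so it is natural to ask
whether the result of \cite{SV11} survives at $\alpha_{\min}=0$. The star looks
like an easy case. Every topology fits $\mu^*$ perfectly, so the maximum expected
log-likelihood is constant on the space of trees. It is known, however, that the
posterior does not become uniform as $N\to\infty$. This is the \emph{star tree
paradox} \cite{LHH,YR}. Steel and Matsen \cite{SM} proved that it occurs for three
taxa. Susko found the limiting law of the posterior for four taxa \cite{Susko08},
and later studied larger and partially resolved trees \cite{Susko15}. These works
concern the posterior probabilities themselves, and we know of no earlier lower
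bound on mixing times for such data.

Our first theorem takes the limits in the same order as \cite{SV11}. At
$\alpha_{\min}=0$ the mixing time becomes exponential, and we determine its
logarithm up to a factor $O(\ln\ln n)$.

\begin{theorem}\label{thm:ML}
Consider the symmetric model on $q\ge2$ states. For every sufficiently large $n$
there is $\eps_0>0$, and for every $0<\eps<\eps_0$ there is $N_0$, with the
following property. For $N>N_0$ independent characters from the star with $n$
edges of length $\eps$, with probability at least $1-1/n$:
\begin{enumerate}
\item every $1$-local chain with stationary distribution $\piML$ has
$\Tmix\ge2^{2n/5}$;
\item the Heat Bath SPR Markov Chain for $\piML$ has $\Tmix\le(\ln n)^{2n}$.
\end{enumerate}
\end{theorem}

Part 2 shows that the mixing time stays bounded as $N$ grows, so the phenomenon
differs from that of \cite{MV1,MV2,SV07}. As in \cite{SV11}, the required $N$ is
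very large, and $2^{2n/5}$ may be smaller than the size of the data. Our second
theorem removes this objection. It applies to the posterior, to any fixed $\eps$,
and to polynomially many characters.

\begin{theorem}\label{thm:Bayes}
For every $q\ge2$, $\eps>0$ and $\lambda>0$ there is $\gamma>0$ with the following
property. Let $n^{13}\le N\le\exp(n^\gamma)$, and draw $N$ independent characters
from the star with $n$ edges of length $\eps$, in the symmetric model on $q$
states. With probability tending to $1$ as $n\to\infty$, uniformly in $N$, every
$(\gamma\ln N)$-local chain whose stationary distribution is the posterior of
Section~\ref{sec:model} has
\[
\Tmix\ge N^{\gamma\ln n}.
\]
This holds for chains on trees and for chains on trees with branch lengths.
\end{theorem}

The generating tree need not be exactly a star. Take any binary tree with
terminal lengths $\eps$ and positive internal lengths at most $N^{-2}$. With
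probability at least $1-n/N$ no internal edge is hit in any character. Both
theorems therefore hold for this tree, with $n/N$ added to the failure
probability. So the question from \cite{SV11} has a positive answer if unresolved
or nearly unresolved generating trees are allowed and $n$ may grow. We make no
claim about well resolved trees.

The proof of Theorem~\ref{thm:Bayes} plants an internal edge that is too short to
be detected, and shows that this edge traps the chain. The idea of studying a
random instance through an indistinguishable planted one comes from random
constraint satisfaction \cite{AC,KZ}. The bound has the same form as Jerrum's
bound for the Metropolis process on cliques \cite{Jerrum}. We bound posterior mass
by constructing tests, following Schwartz \cite{Schwartz} and Ghosal, Ghosh and
van der Vaart \cite{GGV}. Slow mixing on data with no signal has also been shown
for Bayesian variable selection, by a different mechanism \cite{YWJ}.

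We prove Theorem~\ref{thm:ML} in Section~\ref{sec:ML} and Theorem~\ref{thm:Bayes}
in Section~\ref{sec:Bayes}. The two sections are independent.
Section~\ref{sec:discussion} lists some open problems.

\section{Proof of Torpid Mixing for Maximum Likelihood}
\label{sec:ML}

\subsection{Overview}

Let $(\zeta_B)$ be independent standard normal variables, one for each split, and
write $\zeta^+=\max\{\zeta,0\}$. Define
\[
W_B=\exp\big((\zeta_B^+)^2/2\big),\qquad W(T)=\prod_{B\in\Sigma(T)}W_B,\qquad \pi_0(T)\propto W(T).
\]
Note that $W_B\ge1$, and that for $0<\beta<1$,
\begin{equation}\label{eq:moment}
\E W_B^{\beta}=\tfrac12\big(1+(1-\beta)^{-1/2}\big).
\end{equation}

We first show that $\piML$ converges to $\pi_0$. Among the exponentially many
splits, some split $A$ has weight nearly $2^n$, and we show that $\cS_A$ is a
bottleneck. A move that destroys $A$ can create up to $n/2$ splits incompatible
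with $A$, and their weights have infinite mean. We control them with a fractional
moment. For the upper bound we dismantle a tree one leaf at a time, in an order
that keeps its remaining subtrees intact.

\subsection{Analyzing Likelihood}

\begin{lemma}\label{lem:limit}
Fix $n$. For every sufficiently small $\eps$, the random vector $\piML$ converges
in distribution as $N\to\infty$. As $\eps\to0$, its limit converges in
distribution to $\pi_0$.
\end{lemma}

The first assertion is an instance of Chernoff's theorem on likelihood ratios at
the boundary of a parameter space \cite{Chernoff}. The second holds because
different splits perturb $\mu^*$ in nearly orthogonal directions.

\begin{proof}
For a split $B$, let $\mu^B$ be the law obtained from $\mu^*$ by adding one
uniform element of $\Omega$ to all leaves in $B$. Put $\phi_B=\mu^B-\mu^*$. If an
edge $e$ of $T$ induces $B$, then the derivative of $\mu_{T,\vt}$ in $t_e$ at
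$\vt^*$ is $\phi_B$, and we also write it as $\phi_e$. We use the inner product
$\langle f,g\rangle=\sum_xf(x)g(x)/\mu^*(x)$.

Name $B$ so that $|B|\le n/2$. Let $d_0(x)$ be the Hamming distance from $x$ to
the constant characters. Let $d_B(x)$ be its distance to the characters that are
constant on each part of $B$. As $\eps\to0$ we have
$\mu^*(x)=\Theta(\eps^{d_0(x)})$ and $\mu^B(x)=\Theta(\eps^{d_B(x)})$. Also
$d_B\le d_0\le d_B+|B|$.

Let $X_B$ be the set of nonconstant $x$ with $d_B(x)=0$. The term
$\phi_B(x)^2/\mu^*(x)$ is $\Theta(\eps^{-|B|})$ for $x\in X_B$. It is $O(1)$ for
constant $x$, and it is $O(\eps^{2d_B(x)-d_0(x)})=O(\eps^{1-|B|})$ for all other
$x$. Hence all but an $O(\eps)$ fraction of $\|\phi_B\|^2$ comes from $X_B$. The
sets $X_B$ are pairwise disjoint, so the Gram matrix of the vectors
$\phi_B/\|\phi_B\|$ tends to the identity as $\eps\to0$.

Now fix $\eps$ small enough that this matrix is nonsingular. Let $\hat\mu$ be the
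empirical distribution of the characters, and $Y_N=\sqrt N(\hat\mu-\mu^*)$. Let
$\hat\vt\in[0,\infty]^{E(T)}$ maximize the likelihood on $T$. The
Kullback--Leibler divergence satisfies
$D(\hat\mu\|\mu_{T,\hat\vt})\le D(\hat\mu\|\mu^*)$, which is $O(1/N)$ in
probability. By Pinsker's inequality and \eqref{eq:agree}, it follows that
$\hat\vt-\vt^*=O(N^{-1/2})$ in probability. A Taylor expansion at
$\vt=\vt^*+\mathbf u/\sqrt N$ now gives, with an error tending to $0$ in
probability,
\begin{equation}\label{eq:quadratic}
\ln\frac{\sup_\vt\mu_{T,\vt}(\D)}{\mu^*(\D)}
=\max_{\mathbf u}\Big\{\sum_eu_e\langle Y_N,\phi_e\rangle-\frac12\Big\|\sum_eu_e\phi_e\Big\|^2\Big\}+o(1).
\end{equation}
Here $u_e\ge0$ on internal edges and $u_e\in\mathbb R$ on terminal edges.

The maximum in \eqref{eq:quadratic} is a continuous function of the nonsingular
Gram matrix and of the variables $\langle Y_N,\phi_B\rangle/\|\phi_B\|$. By the
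central limit theorem, these variables converge jointly to a centered normal
vector whose covariance is the Gram matrix. This proves the first assertion. As
$\eps\to0$, the limits of \eqref{eq:quadratic} converge jointly over $T$ to
$\frac12\sum_{a\in[n]}\zeta_{\{a\}}^2+\ln W(T)$. The first term does not depend on
$T$, which proves the second assertion.
\end{proof}

\subsection{Analyzing a Heavy Split}

Write $T\sim\tilde T$ if the two trees differ by a TBR move.

\begin{lemma}\label{lem:heavy}
With probability $1-e^{-\Omega(n)}$ there is a split $A$ such that
$\pi_0(\cS_A)<1/2$ and
\begin{equation}\label{eq:flow}
\sum_{T\in\cS_A}\ \sum_{\tilde T\notin\cS_A,\ \tilde T\sim T}\min\{\pi_0(T),\pi_0(\tilde T)\}<\tfrac14\,2^{-2n/5}\,\pi_0(\cS_A).
\end{equation}
\end{lemma}

We compare a tree $\tilde T$ that has lost the split $A$ with the tree in which
the moved component is regrafted at the former position of $A$. The same
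comparison tree is used in \cite{SV11} to analyze parsimony scores.

\begin{claim}\label{claim:regraft}
Let $A$ be a split with parts of sizes $\lfloor n/2\rfloor$ and
$\lceil n/2\rceil$. Suppose that $T\in\cS_A$, $\tilde T\notin\cS_A$ and
$T\sim\tilde T$. Then at most $n/2$ splits of $\tilde T$ are incompatible with
$A$. Moreover, there is $T'\in\cS_A$ with $T'\sim\tilde T$ that contains all the
other splits of $\tilde T$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
Consider the sets of size $\lfloor n/2\rfloor$ that contain taxon $1$. They define
pairwise incompatible splits. Divide them into two lists, each of length at least
$2^n/n^2$. Call a split $B$ \emph{heavy} if $W_B\ge2^{0.99n}$. This has
probability at least $2^{-0.99n}/n$, so both lists contain a heavy split with
probability $1-e^{-\Omega(n)}$.

We show that the first heavy split $A$ of a given list satisfies \eqref{eq:flow}
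with probability $1-e^{-\Omega(n)}$. This suffices: the two sets $\cS_A$ obtained
from the two lists are disjoint and do not cover all trees, so one of them has
mass less than $1/2$.

Condition on $A$ and on the weights of all splits compatible with $A$. This fixes
$W(T)$ for all $T\in\cS_A$. The remaining weights are independent, and some of
them are conditioned not to be heavy. By \eqref{eq:moment}, each satisfies
$\E W_B^{3/4}\le3/2$.

Take a pair $(T,\tilde T)$ from \eqref{eq:flow}, and let $T'$ be as in
Claim~\ref{claim:regraft}. Let $J(\tilde T)$ be the product of the weights of the
splits of $\tilde T$ that are incompatible with $A$. Since all weights are at
least $1$, we have $W(\tilde T)\le W(T')J(\tilde T)/W_A$. Hence
\[
\min\{W(T),W(\tilde T)\}\le W(T)^{1/4}W(\tilde T)^{3/4}
\le\big(W(T)+W(T')\big)\Big(\frac{J(\tilde T)}{W_A}\Big)^{3/4}.
\]
The last factor has conditional mean at most
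$(3/2)^{n/2}\,2^{-0.7425n}\le2^{-0.45n}$. A tree has $O(n^3)$ TBR neighbors, so
each member of $\cS_A$ serves as $T$ or $T'$ for $O(n^6)$ pairs. The left side of
\eqref{eq:flow}, divided by $\pi_0(\cS_A)$, therefore has conditional mean
$O(n^62^{-0.45n})$. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:regraft}]
The deleted edge does not induce $A$, since $\tilde T\notin\cS_A$. After
exchanging $A$ and $A^c$ if necessary, it cuts off a set of taxa $P\subsetneq A$.
The tree $T|P^c$ has an edge $f$ that separates $A\setminus P$ from $A^c$. The
tree $\tilde T$ joins a point of $T|P$ to an edge $\tilde f$ of $T|P^c$. Because
$\tilde T\notin\cS_A$, the edge $\tilde f$ differs from $f$ and lies on the $A^c$
side of $f$. Let $T'$ join the same point of $T|P$ to $f$. Then $T'\in\cS_A$ and
$T'\sim\tilde T$.

Consider the edges $g\ne f$ on the path from $f$ to $\tilde f$, including
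$\tilde f$. Let $C_g\subsetneq A^c$ be the set of taxa on the side of $g$ away
from $f$. The only splits of $\tilde T$ that are missing from $T'$ are the splits
$P\cup C_g$, and each of these is incompatible with $A$. The sets $C_g$ form a
strictly decreasing chain, so there are at most $|A^c|-1\le n/2$ of them.
\end{proof}

\subsection{Analyzing the Spectral Gap}

\begin{lemma}\label{lem:gap}
With probability $1-e^{-\Omega(n)}$, we have $\min_T\pi_0(T)>e^{-n^2}$, and the
Heat Bath SPR Markov Chain for $\pi_0$ has spectral gap greater than
$(\ln n)^{-1.9n}$.
\end{lemma}

We first record the structure of the chain. A \emph{class} $\cC$ is the set of
trees obtained by attaching a fixed rooted subtree to the edges of a fixed
remaining tree. From any of its members, $\cC$ is selected with the same
probability $p_\cC$, and $p_\cC\ge1/(2n)$ if the subtree is a leaf. The transition
operator is $f\mapsto\sum_\cC p_\cC\mathbf 1_\cC\,\E[f\mid\cC]$, where
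expectations are under the target distribution. This is a nonnegative combination
of orthogonal projections, so the chain is reversible and its eigenvalues are
nonnegative. Its Dirichlet form satisfies
\begin{equation}\label{eq:dirichlet}
\mathcal E(f)\ge\frac1{2n}\,\E F,\qquad F=\sum_{a\in[n]}(f-\E_af)^2,
\end{equation}
where $\E_a$ denotes conditional expectation given $T|([n]\setminus\{a\})$. The
proof below is a flow argument in the sense of Sinclair \cite{Sinclair}.

\begin{proof}
There are $b_j=(2j-5)!!\le(2j)^j$ trees on $j$ taxa, with $b_2=1$. By
\eqref{eq:moment} with $\beta=3/4$ and a union bound, with probability at least
$1-3^nn^{-5n/4}$ every tree satisfies
\begin{equation}\label{eq:maxweight}
W(T)\le n^{3n}.
\end{equation}
This gives the bound on $\min_T\pi_0(T)$.

Let $h=\lfloor\log_2n\rfloor+1$, and let $\cF$ be a family of at most $h$ disjoint
nonempty subsets of $[n-1]$. Let $\cT(\cF)$ be the set of trees whose leaves are
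the members of $\cF$ and the taxa not covered by $\cF$. The internal edges of
$U\in\cT(\cF)$ induce distinct splits of $[n]$. Let $W(U)$ be the product of
their weights. Since $U$ extends to a tree on $[n]$, \eqref{eq:maxweight} implies
$W(U)\le e^{3n}W(U)^{1-1/\ln n}$. By \eqref{eq:moment},
$\E W(U)^{1-1/\ln n}\le(\ln n)^{n/2}$. There are at most $(h+1)^n$ families. So,
by Markov's inequality, with probability $1-e^{-\Omega(n)}$ every family satisfies
\begin{equation}\label{eq:average}
\frac1{|\cT(\cF)|}\sum_{U\in\cT(\cF)}W(U)\le K:=e^{4n}(h+1)^n(\ln n)^{n/2}.
\end{equation}
We now fix weights for which \eqref{eq:average} holds.

Draw $T$ from $\pi_0$ and root it at taxon $n$. A \emph{clade} is the set of taxa
below an edge. List the other taxa as $a_1,\dots,a_{n-1}$ by a depth-first search
that always visits the smaller child first. For $0\le j\le n-2$ let
$V_j=\{a_{j+1},\dots,a_{n-1}\}$. This set is the union of a family $\cF_j$ of at
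most $h$ disjoint clades of $T$. Namely, take $\{a_{j+1}\}$, and take the clade of
the second child at each vertex where the path to $a_{j+1}$ enters the first
child. The clade size at least halves at each such vertex.

We define a random path $T=X_0,X_1,\dots,X_{n-2}$ such that $V_j$ is a clade of
$X_j$. To obtain $X_j$, prune $a_j$ from $X_{j-1}$. Then regraft it onto a
uniformly random edge outside the subtree on $V_j$, where the edge just above that
subtree counts as outside. By induction, given $T$, contracting $V_j$ to one leaf
turns $X_j$ into a uniformly random tree on $j+2$ leaves. In particular $X_{n-2}$
is independent of $T$. Also, each member of $\cF_j$ is a clade of $X_j$ and
carries the same subtree as in $T$.

Fix a tree $X$. If $X_j=X$, there are at most $(2n)^h$ possibilities for $\cF_j$.
Given $\cF_j=\cF$, the tree $T$ is determined by $X$ and some $U\in\cT(\cF)$, and
$W(T)\le W(X)W(U)$. Furthermore $|\cT(\cF)|\le(2n)^hb_{j+2}$ and
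$\Pr(X_j=X\mid T)\le1/b_{j+2}$. By \eqref{eq:average},
\[
\Pr(X_j=X)\le(2n)^{2h}K\,\pi_0(X).
\]

The trees $X_{j-1}$ and $X_j$ agree after $a_j$ is removed. For any function $f$
we therefore have $(f(X_{j-1})-f(X_j))^2\le2F(X_{j-1})+2F(X_j)$. Using the
independence of $X_0$ and $X_{n-2}$, the Cauchy--Schwarz inequality and
\eqref{eq:dirichlet}, we get
\[
\Var_{\pi_0}f\le\E\big(f(X_0)-f(X_{n-2})\big)^2\le4n^2(2n)^{2h}K\,\E_{\pi_0}F\le8n^3(2n)^{2h}K\,\mathcal E(f).
\]
The coefficient of $\mathcal E(f)$ is $(\ln n)^{(3/2+o(1))n}$, which proves the
lemma.
\end{proof}

\subsection{Proof of Torpid Mixing: Theorem \ref{thm:ML}}

\begin{proof}[Proof of Theorem~\ref{thm:ML}]
The conclusions of Lemmas~\ref{lem:heavy} and~\ref{lem:gap} are strict
inequalities between continuous functions of the vector $\pi_0$. So they define an
open set of probability vectors. For large $n$ this set contains $\pi_0$ with
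probability at least $1-1/(2n)$. By Lemma~\ref{lem:limit} and the portmanteau
theorem, it contains $\piML$ with probability at least $1-1/n$, once $\eps$ is
small enough and $N$ is then large enough.

In any stationary chain, the probability of seeing $T$ followed by $\tilde T$ is
at most the smaller of their stationary probabilities. For a $1$-local chain,
$Q(\cS_A)$ is thus at most the left side of \eqref{eq:flow}, with $\piML$ in place
of $\pi_0$. Part~1 follows from \eqref{eq:bottleneck}.

For a reversible chain with nonnegative eigenvalues,
$\Tmix\le\lceil\mathrm{gap}^{-1}\ln(2e/\pi_{\min})\rceil$, where $\pi_{\min}$ is
the least stationary probability \cite[Chapter~12]{LPW}. This gives part~2.
\end{proof}

\section{Bayesian Inference}
\label{sec:Bayes}

\subsection{Overview and Notation}

When $N$ is polynomial in $n$, most character patterns never occur, and the
normal approximation of Lemma~\ref{lem:limit} is not available. Instead we plant a
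short edge above a set $A$ of $k=\Theta(\ln N)$ taxa. When $A$ is random, this
hardly changes the law of the data (Section~\ref{sec:plant}). We then compare the
weight of $\cS_A$ (Section~\ref{sec:lower}) with the weight of the nearby trees
(Section~\ref{sec:upper}). Both are measured against the total weight of all trees
on the other $n-k$ taxa. That quantity cancels, so we only need a crude bound on
it.

In this section $q,\eps,\lambda$ are fixed, $n\to\infty$, and
$n^{13}\le N\le\exp(n^{1/6})$. Implied constants depend only on $q,\eps,\lambda$.
The abbreviation \emph{whp} means with probability $1-o(1)$, uniformly in $N$. Put
\[
m=m_\eps,\qquad M=\frac{m(0)}{m(1)},\qquad k=\Big\lfloor\frac{\ln N}{100\ln M}\Big\rfloor,
\qquad z^2=\frac{k\ln n}4,\qquad\eta=\frac n{\sqrt N}.
\]
Then $k=\Omega(\ln n)$, $k\le n^{1/5}$, $z=O(k)$ and $M^k\le N^{1/100}$. We will
use the following consequences of the range of $N$:
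\begin{equation}\label{eq:params}
(n\eta)^3+e^{-\Omega(n)}=o(1/N),\qquad M^k(n\eta)^2=o(N^{-1/2}),\qquad M^{2k}n\eta\le n^{-2}.
\end{equation}
All our concentration estimates follow from Bernstein's inequality. Suppose a sum
of independent terms, each at most $b$ in absolute value, has variance at most
$\sigma^2$. Then it deviates from its mean by $u$ or more with probability at most
$2\exp(-\Omega(\min\{u^2/\sigma^2,u/b\}))$.

For $X\subseteq[n]$, a \emph{model on $X$} is a tree on $X$ with branch lengths.
Let $\Lambda_X$ be the measure on models that sums over trees and integrates
against $e^{-\lambda|\vt|}d\vt$. Its total mass is at most $N^n$. We write $x_X$
and $\D_X$ for restrictions to $X$, and $\Pr_\theta$ and $\E_\theta$ for
probability and expectation under $\theta$.

We estimate the state of the center by a plurality vote. For $x\in\Omega^X$, let
$r(x)$ be the most frequent state, with ties broken by a fixed order on $\Omega$.
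Define
\[
\psi(y)=\frac{\mathbf 1\{y=0\}-m(1)}{m(0)-m(1)},\qquad \Psi_y(x)=\frac1{|X|}\sum_{a\in X}\psi(x_a-y).
\]
Thus $r(x)$ maximizes $\Psi_y(x)$. Call $x$ \emph{typical} if
$\Psi_{r(x)}(x)\ge0.95$. If $\xi$ has law $m_t$, then
$\E\psi(y+\xi)=\mathbf 1\{y=0\}+O(|t-\eps|)$.

Consider a model whose terminal lengths are within $\eta$ of $\eps$, and a set $X$
of at least $n/2$ of its leaves. Condition on the hits of the internal edges and
the states of the internal vertices. Let $\rho_y$ be the fraction of leaves in $X$
whose neighbor has state $y$. Then, with probability $1-e^{-\Omega(n)}$,
\begin{equation}\label{eq:vote}
|\Psi_y(x_X)-\rho_y|\le0.02\quad\text{for all }y\in\Omega.
\end{equation}
In particular, under the star, $x_X$ is typical and $r(x_X)$ is the state of the
center, with probability $1-e^{-\Omega(n)}$.

\subsection{Planting an Edge}
\label{sec:plant}

For $y\in\Omega$ and a set $B$ of taxa, let
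\[
L^B_y(\xi)=\prod_{a\in B}\frac{m(\xi_a-y)}{m(\xi_a)},\qquad
\kappa_{yy'}=\sum_{u\in\Omega}\frac{m(u-y)m(u-y')}{m(u)}.
\]
We have $\kappa_{y0}=1$. For distinct nonzero $y$ and $y'$, direct calculation
gives
\[
\kappa_{yy'}=1+\frac{e^{-2\eps}}{m(0)},\qquad
\kappa:=\kappa_{yy}=1+\frac{e^{-2\eps}}{m(0)}+\frac{e^{-2\eps}}{m(1)}.
\]
Set $s=z(N\kappa^k)^{-1/2}$, and note that $s=o(N^{-1/2})$.

Let $A\subset[n]$ have size $k$, and let $R=[n]\setminus A$. Define a law $\nu$ on
$\Omega^A$ as follows. Let $y$ be uniform with probability $s$ and $0$ otherwise.
Then add to $y$ an independent sample from $m$ in each coordinate.

The \emph{planted law} $P_A$ generates $N$ independent characters. In each of
them, $x_R$ is drawn from the star on $R$, and $x_A=r(x_R)+\xi_A$, where
$\xi_A\sim\nu$ is independent of $x_R$. Let $P^*$ be the law of $N$ characters
from the star.

\begin{lemma}\label{lem:plant}
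The average of $P_A$ over all sets $A$ of size $k$ is within variation distance
$o(1)$ of $P^*$. Moreover, under $P_A$ we have $\pi(\cS_A)\le1/2$ whp.
\end{lemma}

\begin{proof}
In the definition of $P_A$, replace $r(x_R)$ by the state of the center. This
changes the law by at most $Ne^{-\Omega(n)}=o(1)$ in variation distance. Also
reveal the states of the center, which can only increase the distance to $P^*$.

Let $\xi$ be a character minus the state of the center. The likelihood ratio of
one character with respect to the star is $1+sh_A(\xi)$, where
$h_A=q^{-1}\sum_{y\ne0}(L^A_y-1)$. Under the star, $h_A$ has mean $0$. If
$|A\cap A'|=j$, then
\[
\E\,h_Ah_{A'}=q^{-2}\sum_{y,y'\ne0}(\kappa_{yy'}^{\,j}-1)\le\kappa^j .
\]
Choose $A$ and $A'$ independently and uniformly. Then
$\Pr(j\ge k/2)\le2^k(k/n)^{k/2}$. So the second moment of the averaged likelihood
ratio of the data is at most
\[
\E\exp(z^2\kappa^{j-k})\le\exp(z^2\kappa^{-k/2})+n^{k/4}\,2^k(k/n)^{k/2}=1+o(1).
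\]
This proves the first assertion.

A tree belongs to $\cS_A$ for at most $n$ sets $A$ of size $k$. By symmetry and
Markov's inequality, $P^*(\pi(\cS_A)>1/2)\le2n(k/n)^k$. The likelihood ratio for a
single $A$ has second moment at most $e^{z^2}=n^{k/4}$. The second assertion now
follows from the Cauchy--Schwarz inequality.
\end{proof}

From now on we fix $A$, and the data have law $P_A$ unless stated otherwise. For
any character $x\in\Omega^n$ we write $\xi=x-r(x_R)$, subtracting in every
coordinate. The weights will be compared with
\[
V=Z_R\prod_{j=1}^N\nu(\xi^j_A),\qquad\text{where } Z_R=\int\mu_\theta(\D_R)\,\Lambda_R(d\theta).
\]
Restrict this integral to one tree and to lengths in $[t^*_e,t^*_e+N^{-2}]$. By
\eqref{eq:lengthen} we get
\begin{equation}\label{eq:crude}
Z_R\ge N^{-5n}\mu^*(\D_R),\qquad\text{and hence}\qquad V\ge N^{-5n}P_A(\D).
\end{equation}

\subsection{Localizing the Posterior}

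Let $X$ be $R$ or $[n]$. An edge of a tree on $X$ is \emph{central} if it has at
least $|X|/10$ leaves on each side. Let $\Theta_X$ be the set of models on $X$
such that
\begin{itemize}
\item[(a)] $|t_e-t^*_e|\le\eta$ for every edge $e$, and
\item[(b)] $t_e\le\eta^2$ for every central edge $e$.
\end{itemize}

\begin{lemma}\label{lem:local}
Whp,
\[
\int_{\theta\notin\Theta_R}\mu_\theta(\D_R)\,\Lambda_R(d\theta)\le\frac{Z_R}2
\quad\text{and}\quad
\int_{\theta\notin\Theta_{[n]}}\mu_\theta(\D)\,\Lambda_{[n]}(d\theta)\le e^{-\Omega(n^2)}V.
\]
\end{lemma}

\begin{proof}
Choose a constant $c_0>0$ so that $|d-2\eps|>\eta/2$ implies
$|p(d)-p(2\eps)|\ge2c_0\eta$. Let $G_X$ be the event that every $x^j_X$ is typical
and that every pair of taxa in $X$ agrees in a fraction of the characters that is
within $c_0\eta$ of $p(2\eps)$. Since $N\eta^2=n^2$, we have $P^*(G_X)=1-o(1)$.

The same holds under $P_A$. For $X=R$ the law of $\D_R$ is unchanged. For $X=[n]$
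the event is invariant under permutations of the taxa, so Lemma~\ref{lem:plant}
applies.

We show that $\Pr_\theta(G_X)\le e^{-\Omega(n^2)}$ for $\theta\notin\Theta_X$. If
(a) fails, then some distance between leaves differs from $2\eps$ by more than
$\eta/2$, and we apply \eqref{eq:agree} and Bernstein's inequality. Suppose that
(a) holds and (b) fails at $e$. With probability $\Omega(\eta^2)$, the edge $e$ has
a nonzero increment and no other internal edge is hit. In that case $\rho_y\le0.9$
for all $y$, so by \eqref{eq:vote} the character is atypical with probability at
least $1/2$. Hence $\Pr_\theta(G_X)\le(1-\Omega(\eta^2))^N=e^{-\Omega(n^2)}$.

It follows that
\[
\E\Big[\mathbf 1_{G_X}\int_{\theta\notin\Theta_X}\frac{\mu_\theta(\D_X)}{P_A(\D_X)}\,\Lambda_X(d\theta)\Big]
=\int_{\theta\notin\Theta_X}{\Pr}_\theta(G_X)\,\Lambda_X(d\theta)\le N^ne^{-\Omega(n^2)}.
\]
Since $n\ln N=o(n^2)$, Markov's inequality and \eqref{eq:crude} give the lemma.
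\end{proof}

\subsection{Trees with the Planted Split}
\label{sec:lower}

\begin{lemma}\label{lem:lower}
Whp, $w(\cS_A)\ge V\,N^{-k-1}k^{-O(k)}$.
\end{lemma}

For each tree on $R$ fix a \emph{centroid} $v$, that is, an internal vertex whose
removal leaves at most $|R|/2$ taxa in each component. We will attach $A$ next to
$v$. This is useful only if the state of $v$ equals the plurality state in all $N$
characters. The argument of Lemma~\ref{lem:local} is too coarse to show this, so we
leave out one character at a time.

\begin{proof}
\emph{Step 1: the state of the centroid.} For $\theta\in\Theta_R$ and
$x\in\Omega^R$, let $\mu^+_\theta(x)$ be the probability that the character is $x$
and $\sigma_v=r(x)$. Let $\mu^-_\theta=\mu_\theta-\mu^+_\theta$.

Root the tree at $v$. Suppose that \eqref{eq:vote} holds, the character $x$ is
typical, and $\sigma_v\ne r(x)$. Then at least $0.93|R|$ leaves lie below internal
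edges that are hit. No edge has more than $|R|/2$ leaves below it. So either at
least three internal edges are hit, or two central edges are hit. By
\eqref{eq:params},
\begin{equation}\label{eq:centroid}
\sum_{x\text{ typical}}\mu^-_\theta(x)\le(n\eta)^3+(n\eta^2)^2+e^{-\Omega(n)}=o(1/N).
\end{equation}
By considering only the event that no internal edge is hit, we also get
\begin{equation}\label{eq:pointwise}
\mu_\theta(x)\ge e^{-n\eta}(1-O(\eta))^n\mu^*(x)\ge\mu^*(x)/2 .
\end{equation}

Let $\D_R^{-j}$ be $\D_R$ without its $j$th character. With integrals over
$\Theta_R$ against $\Lambda_R$, define
\[
Z'=\int\mu_\theta(\D_R),\qquad Z_j=\int\mu_\theta(\D_R^{-j}),\qquad
Z_j^-=\int\mu^-_\theta(x^j_R)\,\mu_\theta(\D_R^{-j}).
\]
By \eqref{eq:pointwise}, $Z'\ge\mu^*(x^j_R)Z_j/2$. The character $x^j_R$ has law
$\mu^*$ and is independent of $\D_R^{-j}$. Averaging over it and using
\eqref{eq:centroid} gives
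\[
\E\Big[\mathbf 1\{x_R^j\text{ typical}\}\frac{Z_j^-}{Z'}\ \Big|\ \D_R^{-j}\Big]
\le\frac2{Z_j}\int\mu_\theta(\D_R^{-j})\sum_{x\text{ typical}}\mu^-_\theta(x)=o(1/N).
\]
Whp all the characters are typical, and hence $\sum_jZ_j^-\le Z'/2$ whp. Together
with Lemma~\ref{lem:local}, this shows that whp
\begin{equation}\label{eq:step1}
\int_{\Theta_R}\prod_j\mu^+_\theta(x^j_R)\,\Lambda_R(d\theta)\ge Z'-\sum_jZ_j^-\ge\frac{Z_R}4 .
\end{equation}

\emph{Step 2: a subtree on $A$.} Fix a rooted binary tree on $A$ of depth
$\lceil\log_2k\rceil$, and add one edge, the \emph{stem}, above its root. There are
$2k-1$ edges. If $n_e$ is the number of leaves below $e$, then
$\sum_en_e=O(k\ln k)$. For lengths $\vt_A$, let $\nu_{\vt_A}$ be the law of the
leaf states when the top of the stem has state $0$. Then $\nu=\nu_{\vt^0}$, where
$\vt^0$ is $\eps$ on the terminal edges, $-\ln(1-s)$ on the stem, and $0$
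elsewhere.

Let $\mathcal B$ be the box $t^0_e\le t_e\le t^0_e+M^{-n_e}k^{-2}N^{-1/2}$. Its
volume is at least $N^{-k}k^{-O(k)}$, and $|\vt_A|=O(k)$ on it. Within
$\mathcal B$, changing the states of $n_e$ leaves changes the probability of a
pattern by a factor of at most $M^{n_e}$. Lengthening $e$ by $\delta$ therefore
multiplies each probability by a factor between $1-\delta$ and
$1+\delta M^{n_e}$. It follows that $|\nu_{\vt_A}/\nu-1|=O(k^{-1}N^{-1/2})$ on
$\mathcal B$.

So $\prod_j\nu_{\vt_A}(\xi^j_A)/\nu(\xi^j_A)$ has mean $1$ and variance
$O(k^{-2})$, and the same holds for its average over $\mathcal B$. By Chebyshev's
inequality, whp
\begin{equation}\label{eq:step2}
\int_{\mathcal B}\prod_j\nu_{\vt_A}(\xi^j_A)\,e^{-\lambda|\vt_A|}\,d\vt_A\ge N^{-k}k^{-O(k)}\prod_j\nu(\xi^j_A).
\end{equation}

\emph{Step 3: joining the two parts.} Given $\theta\in\Theta_R$, choose a neighbor
$v'$ of $v$ by a rule that depends only on the topology. Replace the edge $vv'$ by
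a path $v,u,v'$. Let $uv'$ keep the old length, and give $vu$ a length
$t_0\in[0,1/N]$. Attach the stem at $u$, using lengths $\vt_A\in\mathcal B$.

The resulting model $\theta'$ has its topology in $\cS_A$, and it determines
$(\theta,t_0,\vt_A)$. By considering the event that $vu$ is not hit and
$\sigma_v=r(x_R)$, we get
\[
\mu_{\theta'}(x)\ge e^{-1/N}\mu^+_\theta(x_R)\,\nu_{\vt_A}(\xi_A).
\]
Multiply over the characters and integrate. The integral over $t_0$ contributes
$\Omega(1/N)$, so \eqref{eq:step1} and \eqref{eq:step2} give the lemma.
\end{proof}

\subsection{Trees Near the Planted Split}
\label{sec:upper}

Let $\cut_A(T)$ be the least number of edges whose removal separates $A$ from $R$
in $T$. Define
\[
\partial_\ell=\{T\notin\cS_A:\cut_A(T)\le\ell\}.
\]

\begin{lemma}\label{lem:upper}
There is a constant $0<c_2\le1$ such that for each $1\le\ell\le k$, whp,
\[
w(\partial_\ell)\le V\,N^{-k}k^{O(k)}n^{4\ell-c_2k}.
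\]
\end{lemma}

The proof uses statistics that detect the planted edge but, to first order, do not
respond to any edge of a given tree outside $\cS_A$. They are approximate
phylogenetic invariants, in the spirit of Cavender and Felsenstein \cite{CF}. For
a partition of $A$ into nonempty sets $A_1,A_2$ and a taxon $i\in R$, let
\[
g_{A_1,A_2,i}(x)=\kappa^{-k/2}\big(L_1^{A_1}(\xi)-1\big)\big(L_1^{A_2}(\xi)-1\big)\psi(\xi_i).
\]
Each such $g$ satisfies $|g|=O(M^k)$.

We also need to locate the branch lengths around $A$ more precisely than
Lemma~\ref{lem:local} does. Put $\xi_0=0$. For distinct $a,b\in A\cup\{0\}$ let
$f_{ab}(x)=\mathbf 1\{\xi_a=\xi_b\}$. Let $d^*_{ab}$ be $\eps$ if $0\in\{a,b\}$,
and $2\eps$ otherwise. Let $c_1=(1-1/\kappa)^2/(5q)$, and let $G$ be the event that
\[
\sum_jg(x^j)\ge3c_1z\sqrt N\qquad\text{and}\qquad\Big|\sum_jf_{ab}(x^j)-Np(d^*_{ab})\Big|\le k\sqrt N
\]
hold for all the statistics $g$ and $f_{ab}$.

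For a model $\theta=(T,\vt)$ on $[n]$, let $\theta|R$ be the model on $T|R$
obtained by adding lengths along suppressed paths. Let $v$ be the centroid of
$T|R$, viewed as a vertex of $T$, and root $T$ at $v$. Call $\theta$ \emph{tight}
if
\[
|d(a,b)-d^*_{ab}|\le\Delta:=k^2/\sqrt N
\]
for all distinct $a,b\in A\cup\{0\}$, where $0$ stands for the vertex $v$. Let
$\Gamma$ be the set of models in $\Theta_{[n]}$ with topology in $\partial_\ell$,
and let $\Gamma'$ be the set of tight models in $\Gamma$.

We derive the lemma from three claims, which we prove afterwards.

\begin{claim}\label{claim:G}
$P_A(G)=1-o(1)$.
\end{claim}

\begin{claim}\label{claim:test}
For every $\theta\in\Gamma$ there is an event $H_\theta$, determined by $\D_R$,
with $\Pr_\theta(H_\theta)\ge1-e^{-\Omega(n^2)}$. On $H_\theta$ we have
$\Pr_\theta(G\mid\D_R)\le e^{-\Omega(z^2)}$. If $\theta$ is not tight, then on
$H_\theta$ we also have $\Pr_\theta(G\mid\D_R)\le e^{-\Omega(k^4)}$.
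\end{claim}

\begin{claim}\label{claim:volume}
For every value of $\D_R$,
\begin{align*}
\int_{\Gamma}\mu_{\theta|R}(\D_R)\,\Lambda_{[n]}(d\theta)&\le Z_R\,N^{-k}k^{O(k)}n^{2\ell+2k},\\
\int_{\Gamma'}\mu_{\theta|R}(\D_R)\,\Lambda_{[n]}(d\theta)&\le Z_R\,N^{-k}k^{O(k)}n^{4\ell}.
\end{align*}
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Split the integral defining $w(\partial_\ell)$ as $I_1+I_2+I_3$. The term $I_1$
covers $\theta\notin\Theta_{[n]}$. The terms $I_2$ and $I_3$ cover those
$\theta\in\Gamma$ for which $H_\theta$ fails and holds, respectively.

By Lemma~\ref{lem:local}, $I_1\le e^{-\Omega(n^2)}V$ whp. By
Claim~\ref{claim:test},
\[
\E\big[I_2/P_A(\D)\big]=\int_\Gamma\big(1-{\Pr}_\theta(H_\theta)\big)\,\Lambda_{[n]}(d\theta)\le N^ne^{-\Omega(n^2)}.
\]
With \eqref{eq:crude} this gives $I_2\le e^{-\Omega(n^2)}V$ whp. Both terms are
much smaller than the claimed bound.

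Given $\D_R$, the probability of $\D_A$ under $P_A$ is
$\prod_j\nu(\xi^j_A)=V/Z_R$. Claims~\ref{claim:test} and~\ref{claim:volume}
therefore give
\begin{align*}
\E\Big[\mathbf 1_G\frac{I_3}V\ \Big|\ \D_R\Big]
&=\frac1{Z_R}\int_\Gamma\mathbf 1_{H_\theta}\,\mu_{\theta|R}(\D_R)\,{\Pr}_\theta(G\mid\D_R)\,\Lambda_{[n]}(d\theta)\\
&\le N^{-k}k^{O(k)}\Big(n^{4\ell}e^{-\Omega(z^2)}+n^{4k}e^{-\Omega(k^4)}\Big).
\end{align*}
Here $e^{-\Omega(z^2)}=n^{-\Omega(k)}$. Since $k=\Omega(\ln n)$, the second term in
the parentheses is at most $n^{-k}$. By Markov's inequality, $\mathbf 1_GI_3/V$ is
whp at most $2^k$ times this bound. The lemma follows from Claim~\ref{claim:G}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:G}]
Under $P_A$, the factor $\psi(\xi_i)$ is independent of $\xi_A$ and has mean
$1-o(1)$. Given the variable $y$ in the definition of $\nu$, the product of the two
factors involving $L$ has mean
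$(\kappa_{1y}^{|A_1|}-1)(\kappa_{1y}^{|A_2|}-1)\ge0$. For $y=1$, which has
probability $s/q$, this is at least $(1-1/\kappa)^2\kappa^k$. Thus
$\E g\ge4c_1z/\sqrt N$.

Given $y=0$, the same product has second moment at most $\kappa^k$. Thus
$\E g^2=O(1+sM^{2k})=O(1)$. By Bernstein's inequality, the condition on $g$ fails
with probability $e^{-\Omega(z^2)}=n^{-\Omega(k)}$. There are at most $2^kn$
choices of $g$.

Each $f_{ab}$ has mean within $s=o(N^{-1/2})$ of $p(d^*_{ab})$, so its condition
fails with probability $e^{-\Omega(k^2)}$. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:test}]
Let $u$ be the lowest vertex of $T$ that has all of $A$ below it. Choose a child of
$u$ with a taxon of $A$ below it. Let $A_1$ be the taxa of $A$ below this child,
and let $A_2=A\setminus A_1$. Both sets are nonempty. Since $T\notin\cS_A$, some
taxon $i\in R$ lies below $u$. An edge with taxa from both $A_1$ and $A_2$ below it
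lies above $u$, and so it also has $i$ below it. We use $g=g_{A_1,A_2,i}$.

\emph{The plurality state.} Suppose that at most one internal edge is hit and that
no central edge is hit. Every edge has at least $|R|/2$ leaves on its upper side.
So a noncentral edge has fewer than $n/10$ leaves below it, and
$\rho_{\sigma_v}\ge0.8$ for the set $X=R$. Then \eqref{eq:vote} implies
$r(x_R)=\sigma_v$. Therefore
\begin{equation}\label{eq:root}
{\Pr}_\theta\big(r(x_R)\ne\sigma_v\big)\le(n\eta)^2+n\eta^2+e^{-\Omega(n)}=O((n\eta)^2).
\end{equation}

\emph{The means.} By \eqref{eq:root}, replacing $r(x_R)$ by $\sigma_v$ in the
definition of $\xi$ changes $\E_\theta g$ by $O(M^k(n\eta)^2)$. Make this
replacement, and condition on the hits and increments of the internal edges. The
three factors of $g$ are then independent. Let $y_a$ be the sum of the internal
increments above the leaf $a$.

If $y_a=0$ for all $a\in A_1$, then $L_1^{A_1}-1$ has conditional mean
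$O(k\eta)$, and likewise for $A_2$. If $y_i\ne0$, then $\psi(\xi_i)$ has
conditional mean $O(\eta)$. We distinguish three cases.
\begin{itemize}
\item No internal edge is hit. The conditional mean of $g$ is $O(k^2\eta^2)$.
\item Exactly one is hit, which has probability at most $n\eta$. By the choice of
$A_1$, $A_2$ and $i$, at least one of the three bounds just stated applies. The
conditional mean is $O(M^kk\eta)$.
\item Two or more are hit, which has probability at most $(n\eta)^2$. The
conditional mean is $O(M^k)$.
\end{itemize}
We now return to the original definition of $\xi$. Using \eqref{eq:params}, and
also \eqref{eq:agree} and \eqref{eq:root} for $f_{ab}$, we obtain
\begin{equation}\label{eq:means}
\E_\theta g=o(N^{-1/2}),\qquad\E_\theta f_{ab}=p(d(a,b))+o(N^{-1/2}).
\end{equation}

\emph{The conditional means.} Let $E$ be the event that no internal edge is hit and
$r(x_R)=\sigma_v$. It fails with probability $O(n\eta)$. Given $E$ and $x_R$, the
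variables $\xi_a$ for $a\in A$ are independent with laws $m_{t_a}$. Their joint
density with respect to $m^{\otimes A}$ is at most $2$. Hence
$\E_\theta[g^2\mid E,x_R]=O(1)$ and $\E_\theta[g\mid E,x_R]=O(k^2\eta^2)$. Also,
$\E_\theta[f_{ab}\mid E,x_R]$ does not depend on $x_R$.

The variance of a conditional expectation given $x_R$ is at most that of the
conditional expectation given $x_R$ and $\mathbf 1_E$. So, for $f=g$ and for every
$f=f_{ab}$,
\[
\Var_\theta\big(\E_\theta[f\mid x_R]\big)=O(k^4\eta^4+M^{2k}n\eta)=O(n^{-2}).
\]
Similarly $\E_\theta g^2=O(1+M^{2k}n\eta)=O(1)$. Let $H_\theta$ be the event that,
for all these $f$,
\[
\Big|\sum_j\E_\theta[f\mid x^j_R]-N\E_\theta f\Big|\le\sqrt N,
\qquad\text{and}\qquad\sum_j\E_\theta[g^2\mid x^j_R]\le N(\E_\theta g^2+1).
\]
By Bernstein's inequality, each condition of the first kind fails with probability
at most $2\exp(-\Omega(\min\{n^2,N^{0.49}\}))$. The last condition fails with
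probability at most $2\exp(-\Omega(N^{0.96}))$. Hence
$\Pr_\theta(H_\theta)\ge1-e^{-\Omega(n^2)}$.

\emph{Conclusion.} Condition on a value of $\D_R$ in $H_\theta$. The characters
remain independent under $\Pr_\theta$. By \eqref{eq:means}, $\sum_jg(x^j)$ has
conditional mean $O(\sqrt N)$ and conditional variance $O(N)$. So it reaches
$3c_1z\sqrt N$ with probability $e^{-\Omega(z^2)}$.

If $\theta$ is not tight, then for some $a,b$ the conditional mean of
$\sum_jf_{ab}(x^j)$ differs from $Np(d^*_{ab})$ by $\Omega(k^2\sqrt N)$. The
corresponding condition in $G$ then holds with probability $e^{-\Omega(k^4)}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:volume}]
We first count the trees $T\in\partial_\ell$ with a given restriction $T|R$. Each
edge of $T|R$ corresponds to a \emph{piece} of $T$. The piece consists of a path
together with the subtrees on taxa of $A$ that hang from it. The pieces partition
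the edges of $T$. We show that at most $2\ell$ pieces contain a taxon of $A$.

Remove a cut of at most $\ell$ edges that separates $A$ from $R$. Color red the
components that meet $A$, and color the others blue. At most $\ell$ pieces contain
a cut edge. Any other piece that meets $A$ is entirely red, so its edge of $T|R$
has two red ends. The red vertices of $T|R$ have degree three. If there are
$\alpha$ of them and they span $\beta\le\alpha$ edges, then
$3\alpha-2\beta\ge\beta$ edges of $T|R$ join red to blue. The piece of each such
edge contains a cut edge, so $\beta\le\ell$, as required.

There are at most $(2n)^{2\ell}$ choices for the pieces that meet $A$. Inserting
the taxa of $A$ into them one at a time gives at most $2\ell+2k\le4k$ choices per
taxon. So there are at most $n^{2\ell}k^{O(k)}$ trees.

Now fix $T$, rooted at $v$. Exactly $2k$ vertices of $T$ are not vertices of
$T|R$, and we call them \emph{new}. They are the taxa of $A$, and the internal
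vertices that have a child with only taxa of $A$ below it. As coordinates for
$\vt$ we use the branch lengths of $\theta|R$ and the lengths of the $2k$ edges
just above the new vertices.

Each edge of $T|R$ is a downward path of $T$, and all edges of this path except the
lowest end at a new vertex. So this linear change of coordinates has determinant
$\pm1$. Also, $|\vt|$ is at least the total length of $\theta|R$. It therefore
suffices to bound the volume available to the $2k$ new coordinates.

For $\theta\in\Gamma$, each new coordinate lies in a fixed interval of length at
most $2\eta$. The volume is at most $(2n)^{2k}N^{-k}$, which gives the first bound.

Suppose that $\theta$ is tight. If a vertex has two taxa $a,b\in A$ below it, then
its distance from $v$ is at most
\[
\tfrac12\big(d(a,v)+d(b,v)-d(a,b)\big)\le\tfrac32\Delta .
\]
So the edge above such a vertex has length at most $3\Delta/2$. If the parent of
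$a\in A$ is such a vertex, then $|t_a-\eps|\le5\Delta/2$.

Every other new vertex is either a taxon $a\in A$ whose sibling has only taxa of
$R$ below it, or the parent of such a taxon. The subtrees below these parents are
disjoint, since each contains exactly one taxon of $A$. Each of them contains a
path from $A$ to $R$, so there are at most $\ell$ of them.

Thus all but at most $2\ell$ of the new coordinates lie in fixed intervals of
length $5\Delta$. The rest lie in fixed intervals of length $2\eta\le5\Delta n$.
The volume is at most $(5\Delta)^{2k}n^{2\ell}=N^{-k}k^{O(k)}n^{2\ell}$, which
gives the second bound.
\end{proof}

\subsection{Proof of Torpid Mixing: Theorem \ref{thm:Bayes}}

\begin{proof}[Proof of Theorem~\ref{thm:Bayes}]
Take $\ell=\lfloor c_2k/8\rfloor$. Since $N=e^{O(k)}$, Lemmas~\ref{lem:lower}
and~\ref{lem:upper} show that, whp under $P_A$,
\[
\frac{\pi(\partial_\ell)}{\pi(\cS_A)}\le k^{Ck}\,n^{-c_2k/2},
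\]
where $C$ depends only on $q,\eps,\lambda$. Let $\gamma\le\min\{1/6,c_2/(8C)\}$. If
$N\le\exp(n^\gamma)$, then $k=O(n^\gamma)$, so $k^C\le n^{c_2/4}$ for large $n$. By
the second assertion of Lemma~\ref{lem:plant}, whp under $P_A$,
\begin{equation}\label{eq:trap}
\pi(\cS_A)\le\tfrac12\qquad\text{and}\qquad\pi(\partial_\ell)\le n^{-c_2k/4}\,\pi(\cS_A).
\end{equation}
The event that \eqref{eq:trap} holds for some set of size $k$ thus has probability
$1-o(1)$ under every $P_A$. By the first assertion of Lemma~\ref{lem:plant}, it has
probability $1-o(1)$ for data from the star. Fix such data and such a set $A$.

A TBR move increases $\cut_A$ by at most one, as is well known. To see this, note
that $\cut_A(T)$ is the least number of bichromatic edges in a red--blue coloring
of the vertices in which $A$ is red and $R$ is blue. Deleting an edge or
suppressing a vertex does not increase the number of bichromatic edges. Neither
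does subdividing an edge, if the new vertex copies the color of a neighbor. The
reconnecting edge adds at most one.

Hence an $(\ell-1)$-local chain can leave $\cS_A$ only by entering
$\partial_\ell$, and $Q(\cS_A)\le\pi(\partial_\ell)$. By \eqref{eq:bottleneck} and
\eqref{eq:trap}, $\Tmix\ge n^{c_2k/4}/4$. Finally, $k=\Theta(\ln N)$. After
decreasing $\gamma$ we therefore have $\gamma\ln N\le\ell-1$ and
$N^{\gamma\ln n}\le n^{c_2k/4}/4$ for large $n$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

{\bf Typical Starting Trees:} Our lower bounds start the chain among the trees that
contain a split favored by the noise. They do not show that a chain started from a
random tree enters such a set, or that these sets carry much of the stationary
mass. Is convergence from a uniformly random tree also slow?

\medskip\noindent
{\bf Sharpness:} In the setting of Theorem~\ref{thm:ML}, we do not know whether the
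Heat Bath SPR Markov Chain mixes in time $2^{O(n)}$. For Theorem~\ref{thm:Bayes} we
have no matching upper bound. Is the mixing time $n^{O(\ln n)}$ when $N$ is
polynomial in $n$? We did not optimize the exponent $13$, but our proof needs $N$
to be much larger than $n$, and it says nothing about the case $N\le n$.

\medskip\noindent
{\bf Other Priors:} Lewis, Holder and Holsinger \cite{LHH} proposed giving positive
prior mass to unresolved trees as a remedy for the star tree paradox.
Theorem~\ref{thm:Bayes} does not cover such priors. It would be interesting to know
whether they also remove the bottlenecks.

\end{document}
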